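# How Many Inductions Does Falsification Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert who announces a finitely additive belief about a binary sequence can be tested if he is required to have faith in induction. We ask how many laws this faith must cover. When it covers all deterministic laws, every test that controls type-I error can be rebuilt on countably many of them, with no new acceptance sets and an arbitrarily small increase in error. For general laws (closed nowhere dense sets of paths) there is a gap: whenever fewer than $\mathrm{cov}(\mathcal M)$ laws suffice, countably many do. Here $\mathrm{cov}(\mathcal M)$ is the least number of nowhere dense sets that cover the real line. A test that controls type-I error and stays non-manipulable after every history exists if and only if every countably additive process gives positive probability to one of the laws. The least number of laws with this property is exactly $\mathrm{cov}(\mathcal M)$.

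## 1 Introduction

Faith in induction is not a single assumption. To believe that enough white swans will establish that all swans are white is one commitment, and to believe the same about another law is another. An argument for induction should say which of these commitments it justifies, and how many.

Al-Najjar, Pomatto and Sandroni (2013), henceforth APS, give an argument based on incentives. An expert, Bob, announces a finitely additive measure over sequences of outcomes, and a tester, Alice, confronts it with the data. Suppose Bob may remain skeptical about laws however often they are confirmed. Then any test that is likely to pass an honest expert can also be passed by an ignorant one who randomizes. If instead Bob must be inductive about every deterministic law, Alice has a test that he cannot manipulate.

The assumption in this result covers a continuum of laws, one for each path, but the test uses only one of them. It rejects Bob if the first black swan follows a run of white swans that is long by his own standards. The test may also be short-lived, since an early black swan acquits Bob forever. Popper (1968) asked for more: a theory should remain open to refutation whatever has been observed. Can a better test put the other inductive assumptions to work and meet this standard?

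Our first result is that no test can use more than countably many of them. Take any test that controls type-I error for inductive experts. There is a countable list of deterministic laws such that Alice can allow skepticism about all the others, at an arbitrarily small cost in error and without giving Bob any new way to pass. An ignorant Bob can then confine his risk to one kind of event: the data follow a law on the list for a long time, and then break it. The list cannot always be finite, or even nowhere dense.

We then let Alice demand induction about any family of universal statements, such as "every year contains a rainy day." We show that a test can remain non-manipulable after every history exactly when each countably additive process gives positive probability to some statement in the family.

Finally, we count. The number of laws that a test needs is either countable or at least the uncountable cardinal $\mathrm{cov}(\mathcal M)$. Exactly $\mathrm{cov}(\mathcal M)$ laws are needed for a test that remains non-manipulable after every history. The same number is needed if Bob may randomize over countably many measures, rather than finitely many, and Alice still wants a path on which he fails for sure. In neither case do deterministic laws reduce the count.

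Section 2 sets out the model. Section 3 treats deterministic laws and Section 4 general laws. Section 5 concludes. The appendices contain an example and the proofs.

### 1.1 Related Literature

The manipulability of tests goes back to Foster and Vohra (1998) and Sandroni (2003). Under countable additivity, Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) construct tests that an ignorant expert fails outside a meager set. Our positive results use their category argument. Olszewski and Sandroni (2011) study falsifiability in that setting, and Pomatto (2021) characterizes testable classes of countably additive forecasts. Larsson, Ramdas and Ruf (2026) use finitely additive measures and Fan's minimax theorem to characterize testability in classical statistics. Kelly (1996) relates countable additivity to induction and treats refutable hypotheses as closed sets. The model and the minimax argument we use are those of APS (see also Al-Najjar, Pomatto and Sandroni (2014)).

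The closest result is Theorem 4 of Pomatto, Al-Najjar and Sandroni (2014). Given an ideal of sets that contains no cylinder, they construct a measure that vanishes on the ideal and has the Blackwell–Dubins merging property. This measure is inductive. So their theorem already implies that a test for inductive experts cannot be non-manipulable after *every* history, and our proof about countable lotteries also builds a measure that vanishes on an ideal. We determine the exact closed sets of paths along which non-manipulability can persist, for any family of laws. The reduction to countably many laws and the count in Section 4 have, to our knowledge, no counterpart in this literature.

Three tools come from elsewhere. The parallelogram argument in Lemma 2 is a standard device in renorming theory (see Deville, Godefroy and Zizler (1993)). The example in Section 6 adapts the construction by which Preiss (1973) showed that Prokhorov's theorem fails on the rationals, as presented by Fremlin (2003, 439S). The upper bound in Theorem 4 uses a characterization of $\mathrm{cov}(\mathcal M)$ due to Bartoszyński (1987).

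## 2 Basic Concepts

### 2.1 Setup

The set of paths is $\Omega=\{0,1\}^\infty$, with the product topology. We read 1 as a white swan and 0 as a black swan. The cylinder $\omega^t$, also called a *history*, consists of the paths that agree with $\omega$ up to period $t$. For $H\subseteq\Omega$, let $H^t=\bigcup_{\omega\in H}\omega^t$. This is the event that the first $t$ outcomes are consistent with $H$.

Fix a $\sigma$-algebra $\Sigma$ containing the cylinders. A *measure* is a finitely additive probability on $\Sigma$, and $\Delta$ is the set of measures. A *process* is a countably additive Borel probability on $\Omega$, and $\Delta_\sigma$ is the set of processes. Each $P\in\Delta$ agrees on cylinders with exactly one process, denoted $P_\sigma$.

### 2.2 Induction

A *law* is a closed nowhere dense subset of $\Omega$. Thus a false law is refuted in finite time, while a true law is never verified. A law is *deterministic* if it consists of a single path.

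**Definition 1** A measure $P$ is *inductive about* the law $H$ if
$$\lim_{t\to\infty}P(H^t)=P(H).$$
For a family of laws $\mathcal H$, $\Delta(\mathcal H)$ is the set of measures that are inductive about every member of $\mathcal H$.

The limit equals $P_\sigma(H)$. When it is positive, the definition says that $P(H\mid H^t)\to1$: a law that keeps surviving becomes almost certain. When $\mathcal H$ is the family of all deterministic laws, we write $\Delta_i$ for $\Delta(\mathcal H)$. This is the class of inductive measures in Definition 6 of APS, by the equivalence stated in their Section 4.

### 2.3 Empirical tests

Fix $\epsilon\in(0,1)$ throughout. Let $\Lambda\subseteq\Delta$ be the nonempty set of measures that Bob may announce.

**Definition 2** A *test on* $\Lambda$ assigns an acceptance set $A^P\in\Sigma$ to each $P\in\Lambda$. It is a *rejection test* if each rejection set $R^P=\Omega\setminus A^P$ is open. It *controls type-I error* if $P(A^P)\ge1-\epsilon$ for every $P\in\Lambda$.

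As in APS, no regularity is imposed on the map $P\mapsto A^P$. Given a test, define for every $P\in\Delta$
$$w(P)=\sup_{Q\in\Lambda}P(A^Q).$$
This is the best chance of passing for an expert who believes $P$, whether or not he is allowed to announce it.

**Definition 3** A family of laws $\mathcal G$ *supports* a test if $w(P)\ge1-\epsilon$ for every $P\in\Delta(\mathcal G)$.

Equivalently, for each $\delta>0$ there is a test on $\Delta(\mathcal G)$ that has type-I error at most $\epsilon+\delta$ and uses only acceptance sets of the original test. Whatever an ignorant expert can achieve against the new test, he could already achieve against the old one. In this sense, induction about $\mathcal G$ is all that Alice needs. A test on $\Delta(\mathcal H)$ that controls type-I error is supported by $\mathcal H$, and the question is how much of $\mathcal H$ can be discarded.

### 2.4 Strategic forecasting

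A *strategy* is a lottery $\zeta$ on $\Lambda$ with finite support. A *countable lottery* may have countable support. In either case, Bob passes on the path $\omega$ with probability
$$f_\zeta(\omega)=\zeta(\{P:\omega\in A^P\}).$$
For a nonempty event $E$, let
$$v(E)=\sup_\zeta\,\inf_{\omega\in E}f_\zeta(\omega),$$
where $\zeta$ ranges over strategies. This is what Bob can guarantee if he knows only that $E$ will occur. The sequence $v(\omega^t)$ is nondecreasing, and we denote its limit by $v_\infty(\omega)$.

**Definition 4** A test is *non-manipulable after the history* $C$ if, for every strategy $\zeta$, there is a cylinder contained in $C$ on which $f_\zeta=0$. It is *persistent along* $K\subseteq\Omega$ if this holds for every history that meets $K$, and *persistent* if it holds for every history.

Non-manipulability in the sense of APS is the case $C=\Omega$. A persistent test never acquits Bob in finite time. It remains effective even if Bob has seen an initial stretch of the data whose length Alice does not know.

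**Definition 5** A test *defeats countable lotteries* if, for every countable lottery $\zeta$, there is a path $\omega$ with $f_\zeta(\omega)=0$.

The rejection sets of a persistent rejection test are open and dense. By Baire's theorem, such a test defeats countable lotteries.

## 3 Deterministic laws

The test of APS fixes a path $\omega$ and sets $R^P=\omega^{t_P}\setminus\{\omega\}$, with $t_P$ large enough to control type-I error. This construction needs induction about one law. Our first result bounds what any other construction can need.

**Theorem 1** *Every test on $\Delta_i$ that controls type-I error is supported by countably many deterministic laws.*

Call $\omega^t\setminus\{\omega\}$ a *black swan event* for $\omega$: the law $\{\omega\}$ holds for $t$ periods and fails later. Theorem 1 implies that Bob can confine his risk to such events.

**Corollary 1** *For every test on $\Delta_i$ that controls type-I error, there is a countable set of paths $L$ with the following properties.*

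*(i) For every $\delta>0$ and every choice of dates $(t_\omega)_{\omega\in L}$, there are a finite set $F\subseteq L$ and a strategy that passes with probability at least $1-\epsilon-\delta$ on every path outside*
$$\bigcup_{\omega\in F}\big(\omega^{t_\omega}\setminus\{\omega\}\big).$$

*(ii) $v_\infty(\omega)\ge1-\epsilon$ for every $\omega\notin L$.*

The list $L$ depends only on the test, and Bob may postpone the dates $t_\omega$ as far as he likes. By (ii), on all but countably many paths the test eventually becomes as manipulable as it would be with no induction at all.

One might expect that the list can be taken to be finite, or that a single law containing all of it would do. Neither is true.

**Proposition 1** *There is a non-manipulable rejection test on $\Delta_i$ that controls type-I error and has the following property. For every law $K$ and every $\eta>0$, there is a nonempty finite union of cylinders $D$, disjoint from $K$, with $v(D)\le\eta$. Consequently, any family of laws that supports this test has a union that is dense in some cylinder. In particular, no finite family supports it.*

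The test has two deadlines. Bob is rejected if the first black swan comes after period $k_P$, or if black swan number $k_P+1$ comes after period $t_P$. His answer to the first question determines the law about which he is asked the second.

The idea behind Theorem 1 is as follows. A test has force because some measures find all of its acceptance sets unlikely. If no countable family supported the test, such measures could be chosen inductive about any given countable family. We would like to pass to a limit and obtain one that is inductive about every law, which would contradict the control of type-I error. In general induction is lost in the limit, because probability can accumulate near a path without sitting on it. We show that every compact convex set of processes has a point at which this does not happen for any path, and we take the limit there.

## 4 General laws

Let $\mathrm{cov}(\mathcal M)$ be the least number of nowhere dense sets that cover $\Omega$, or equivalently the real line. It satisfies $\aleph_1\le\mathrm{cov}(\mathcal M)\le2^{\aleph_0}$. The usual axioms of set theory do not decide whether either inequality is strict (see Bartoszyński and Judah (1995)). Theorem 1 is a special case of the next result.

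**Theorem 2** *Suppose that $\mathcal H$ supports a test and that fewer than $\mathrm{cov}(\mathcal M)$ members of $\mathcal H$ are non-deterministic. Then a countable subfamily of $\mathcal H$ supports the test.*

We next identify the families that allow a test to persist.

**Theorem 3** *Let $\mathcal H$ be a family of laws and $K$ a nonempty closed set of paths. The following are equivalent.*

*(a) Some rejection test on $\Delta(\mathcal H)$ controls type-I error and is persistent along $K$.*

*(b) Some test supported by $\mathcal H$ satisfies $v_\infty(\omega)<1-\epsilon$ for every $\omega\in K$.*

*(c) Every process $\mu$ with $\mu(K)=1$ satisfies $\mu(H)>0$ for some $H\in\mathcal H$.*

Condition (b) asks only that induction leave Alice some lasting advantage along each path of $K$. Whenever she can have that much, she can have sure rejection in finite time. The criterion (c) is easy to apply.

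*Deterministic laws.* A closed set carries an atomless process exactly when it is uncountable. So a test on $\Delta_i$ that controls type-I error can be persistent along a closed set $K$ if and only if $K$ is countable. It is not enough that the laws cover every path.

*Forbidden patterns.* Add all laws of the form "this finite pattern never occurs," and all their conjunctions. The fair coin process $\lambda$ gives each of them probability zero, so persistence is still impossible.

*Relabeling.* Suppose, in the spirit of Goodman (1955), that Alice's demands cannot depend on which outcome is called white in each period. That is, $\mathcal H$ is closed under the maps $H\mapsto H\oplus x$, where $x\in\Omega$ and $\oplus$ is coordinatewise addition modulo 2. By Fubini's theorem, $\int\mu(H\oplus x)\,d\lambda(x)=\lambda(H)$ for every process $\mu$. So persistence is possible if and only if $\lambda(H)>0$ for some $H\in\mathcal H$. For example, divide time into blocks of lengths $2,3,4,\dots$. The relabelings of "every block contains a white swan" suffice. The relabelings of "all swans are white," which give exactly $\Delta_i$, do not.

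The successful family in the last example has a continuum of members. Our final result gives the exact number required.

**Theorem 4** *(i) Suppose that a test is supported by a family with fewer than $\mathrm{cov}(\mathcal M)$ non-deterministic members. Then $v_\infty\ge1-\epsilon$ outside a meager set, so the test is not persistent. Moreover, some countable lottery passes it with positive probability on every path.*

*(ii) There are a family $\mathcal H$ of exactly $\mathrm{cov}(\mathcal M)$ laws and a rejection test on $\Delta(\mathcal H)$ that controls type-I error, is persistent, and defeats countable lotteries.*

So, among tests supported by some family of laws, the least number of laws needed is either countable or at least $\mathrm{cov}(\mathcal M)$. The values $1$, $\aleph_0$ and $\mathrm{cov}(\mathcal M)$ all occur: for the test of APS, the test of Proposition 1, and the test of Theorem 4(ii), respectively. Whether $\aleph_1$ laws can support a persistent test is independent of the usual axioms.

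Part (i) also shows that the restriction to finite lotteries in APS is essential for sure rejection. Against a countable lottery, their test can make the probability of passing arbitrarily small, but no test on $\Delta_i$ that controls type-I error can always make it zero. Part (ii) makes no claim about lotteries with uncountable support.

It is useful to compare the finite-time test of Olszewski and Sandroni (2009). It is built around a countable dense set of paths, and may therefore appear to need only countably many inductions. But it is persistent, so no countable family of laws supports it. The extra strength comes from countable additivity, which is used to add up the errors across these paths.

## 5 Conclusion

The amount of induction that incentives justify depends on what the tester wants. One law is enough to make the rejection of a strategic expert possible. Countably many are enough for any test that can be built on deterministic laws. To keep the expert open to refutation after every history, the tester must demand faith in uncountably many non-deterministic laws, chosen so that every stochastic process obeys one of them with positive probability.

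## 6 Appendix: Example

We construct the test of Proposition 1. The last step uses Lemma 1 below.

Let $X_k$ be the set of paths with at most $k$ zeros. It is closed and countable, and hence a law. If $P\in\Delta_i$, finite additivity gives
$$P(X_k)\ge\sum_{\omega\in X_k}P(\{\omega\})=\sum_{\omega\in X_k}P_\sigma(\{\omega\})=P_\sigma(X_k).$$
Since also $P(X_k)\le\lim_tP(X_k^t)=P_\sigma(X_k)$, the measure $P$ is inductive about $X_k$.

Let $B(k,t)=X_k^t\setminus X_k$. This is the open event that zero number $k+1$ occurs, and does so after period $t$. For each $k$ we have $P(B(k,t))\to0$ as $t\to\infty$. Choose $k_P$ with $P(B(0,k_P))\le\epsilon/2$, and then $t_P$ with $P(B(k_P,t_P))\le\epsilon/2$. Set
$$R^P=B(0,k_P)\cup B(k_P,t_P).$$
This is a rejection test that controls type-I error. It is non-manipulable, because a late enough first zero rejects every measure in the support of a given strategy.

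Fix a law $K$ and an integer $m\ge1$. We choose integers $1=a_1<\dots<a_{m+1}$ and cylinders $D_1,\dots,D_m$ recursively. Given $a_j$, let $D_j$ be a cylinder, disjoint from $K$, in which the first zero occurs in period $a_j$. Such a cylinder exists because $K$ is nowhere dense. Let $a_{j+1}$ exceed the length of $D_j$. Put $D=\bigcup_jD_j$.

Given a strategy $\zeta$, choose $t\ge a_{m+1}$ with $t\ge t_P$ for all $P$ in its support. Let $\omega_j\in D_j$ be the path that continues the history $D_j$ with ones up to period $t$ and with zeros afterwards. Take $P$ in the support of $\zeta$.

- If $k_P<a_j$, then $\omega_j\in B(0,k_P)$.
- If $k_P\ge a_{j+1}$, then $\omega_j$ has fewer than $k_P$ zeros by period $t$ and infinitely many in total. So $\omega_j\in B(k_P,t_P)$.

Thus $P$ passes on $\omega_j$ only if $a_j\le k_P<a_{j+1}$, which holds for at most one $j$. Hence $\sum_jf_\zeta(\omega_j)\le1$, and $v(D)\le1/m$.

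Finally, let $\mathcal G$ be a family of laws whose union is nowhere dense. Apply the construction to the closure $K$ of the union, with $1/m<1-\epsilon$. By Lemma 1, some $P$ has $P(D)=1$ and $w(P)\le1/m$. Then $P_\sigma(K)=0$, so $P\in\Delta(\mathcal G)$. Therefore $\mathcal G$ does not support the test. ∎

## 7 Appendix: Proofs

Give $\Delta$ the topology of convergence on every event. It is a closed subset of $[0,1]^\Sigma$, and hence compact. Give $\Delta_\sigma$ the topology of convergence on cylinders, which is compact and metrizable. We use the following facts repeatedly.

- The map $P\mapsto P_\sigma$ is affine and continuous.
- For each $c$, the set $\{P:w(P)\le c\}$ is closed and convex.
- For each law $H$ we have $P(H)\le P_\sigma(H)$, with equality if and only if $P$ is inductive about $H$. So $\Delta(\mathcal H)$ is convex, and it contains every $P$ such that $P_\sigma$ vanishes on all members of $\mathcal H$.

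We also use three known results.

**Minimax theorem (Fan (1953)).** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space and $Y$ a nonempty convex set. If $u:X\times Y\to\mathbb R$ is affine in each variable and continuous in $x$, then $\min_x\sup_yu(x,y)=\sup_y\min_xu(x,y)$.*

**Covering number.** *No nonempty Polish space without isolated points is a union of fewer than $\mathrm{cov}(\mathcal M)$ nowhere dense sets.* This is standard: every such space contains a dense $G_\delta$ copy of $\mathbb N^{\mathbb N}$, so all have the same covering number.

**Eventually different functions (Bartoszyński (1987); Bartoszyński and Judah (1995, Theorem 2.4.1)).** *There is a set $\Phi\subseteq\mathbb N^{\mathbb N}$ of cardinality $\mathrm{cov}(\mathcal M)$ such that, for every $g\in\mathbb N^{\mathbb N}$, some $\varphi\in\Phi$ satisfies $\varphi(j)\ne g(j)$ for all but finitely many $j$.*

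The first lemma is the minimax argument of APS, restricted to an event.

**Lemma 1** *For every test and every nonempty $E\in\Sigma$,*
$$v(E)=\min\{w(P):P\in\Delta,\ P(E)=1\}.$$

**Proof.** Apply Fan's theorem to $u(P,\zeta)=\int f_\zeta\,dP$, with $P$ ranging over measures such that $P(E)=1$ and $\zeta$ over strategies. The supremum over $\zeta$ is $w(P)$. Since $f_\zeta$ takes finitely many values, the minimum over $P$ is $\min_{\omega\in E}f_\zeta(\omega)$. ∎

**Lemma 2** *Let $\mathcal H$ be a family of laws with fewer than $\mathrm{cov}(\mathcal M)$ non-deterministic members, and let $S\subseteq\Delta_\sigma$ be nonempty, compact and convex. There is $\mu\in S$ such that, whenever $\mu_n\in S$ and $\mu_n\to\mu$,*
$$\mu_n(H)\to\mu(H)\quad\text{for every }H\in\mathcal H.$$

**Proof.** The claim is trivial if $S$ is a single point. Otherwise $S$, being convex, has no isolated points.

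For each law $H$, the function $\nu\mapsto\nu(H)=\inf_t\nu(H^t)$ is upper semicontinuous. So is the function
$$a(\nu)=\sum_{\omega\in\Omega}\nu(\{\omega\})^2=\inf_t\sum_{C\text{ of length }t}\nu(C)^2,$$
where both expressions give the $\nu\times\nu$ probability of the diagonal.

If $\psi$ is an upper semicontinuous function on $S$, each of its discontinuity points lies on the boundary of one of the closed sets $\{\psi\ge r\}$, with $r$ rational. These boundaries are nowhere dense in $S$. Apply this to $a$ and to $\nu\mapsto\nu(H)$ for each non-deterministic $H\in\mathcal H$. Because $\mathrm{cov}(\mathcal M)$ is uncountable, we obtain fewer than $\mathrm{cov}(\mathcal M)$ nowhere dense sets in total. So there is $\mu\in S$ at which all these functions, restricted to $S$, are continuous.

It remains to treat the deterministic laws. Let $\mu_n\to\mu$ in $S$. By convexity, $(\mu_n+\mu)/2$ lies in $S$, and it also converges to $\mu$. The parallelogram identity gives
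$$\sum_{\omega\in\Omega}\big(\mu_n(\{\omega\})-\mu(\{\omega\})\big)^2=2a(\mu_n)+2a(\mu)-4a\Big(\frac{\mu_n+\mu}{2}\Big).$$
The right side tends to zero, by continuity of $a$ at $\mu$. Hence $\mu_n(\{\omega\})\to\mu(\{\omega\})$ for every $\omega$. ∎

**Proof of Theorems 1 and 2.** Theorem 1 is the case of Theorem 2 in which all laws are deterministic. For Theorem 2, it suffices to find, for each $c<1-\epsilon$, a countable $\mathcal G_c\subseteq\mathcal H$ such that $w>c$ on $\Delta(\mathcal G_c)$. The union of the families $\mathcal G_c$ over rational $c$ then supports the test.

Suppose that this fails for some $c<1-\epsilon$. Then, for every countable $\mathcal G\subseteq\mathcal H$, the convex set
$$B_{\mathcal G}=\{P\in\Delta(\mathcal G):w(P)\le c\}$$
is nonempty. Let $S_{\mathcal G}$ be the closure of $\{P_\sigma:P\in B_{\mathcal G}\}$ in $\Delta_\sigma$. It is nonempty, compact and convex, and it shrinks as $\mathcal G$ grows.

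Let $S$ be the intersection of all the sets $S_{\mathcal G}$. Since $\Delta_\sigma$ has a countable base, $S$ is already the intersection of countably many of them. Let $\mathcal G^*$ be the union of the corresponding families. Then
$$S_{\mathcal G}=S\quad\text{for every countable }\mathcal G\text{ with }\mathcal G^*\subseteq\mathcal G\subseteq\mathcal H.\tag{1}$$
In particular, $S$ is nonempty, compact and convex. Choose $\mu\in S$ as in Lemma 2.

For a finite $\mathcal F\subseteq\mathcal H$, define the closed set
$$Z_{\mathcal F}=\{P\in\Delta:\ w(P)\le c,\ P_\sigma=\mu,\ P(H)=\mu(H)\text{ for all }H\in\mathcal F\}.$$
We claim that it is nonempty. By (1), there are measures $P_n\in B_{\mathcal G^*\cup\mathcal F}$ whose processes $\mu_n=(P_n)_\sigma$ lie in $S$ and converge to $\mu$. For $H\in\mathcal F$,
$$P_n(H)=\mu_n(H)\longrightarrow\mu(H).$$
The equality holds because $P_n$ is inductive about $H$, and the convergence holds by the choice of $\mu$. So every cluster point of $(P_n)$ belongs to $Z_{\mathcal F}$.

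Since $Z_{\mathcal F}\cap Z_{\mathcal F'}=Z_{\mathcal F\cup\mathcal F'}$, compactness gives a measure $P$ in all these sets. It satisfies $P(H)=P_\sigma(H)$ for every $H\in\mathcal H$, so $P\in\Delta(\mathcal H)$. But $w(P)\le c<1-\epsilon$, contrary to the assumption that $\mathcal H$ supports the test. ∎

**Proof of Theorem 3.** *(a) implies (b).* The test in (a) is supported by $\mathcal H$, and $v(\omega^t)=0$ for all $\omega\in K$ and all $t$.

*(b) implies (c).* Suppose that $\mu(K)=1$ and that $\mu(H)=0$ for all $H\in\mathcal H$. For each $c$, the set
$$K_c=\{\omega:v(\omega^t)\le c\text{ for all }t\}$$
is closed. By (b), the sets $K_c$ with rational $c<1-\epsilon$ cover $K$. So one of them has positive $\mu$-probability. Let $\nu=\mu(\cdot\mid K_c)$.

Every cylinder $C$ with $\nu(C)>0$ meets $K_c$, so $v(C)\le c$. By Lemma 1 there is a measure $P_C$ with $P_C(C)=1$ and $w(P_C)\le c$. Define
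$$P_t=\sum_C\nu(C)P_C,$$
where the sum runs over the cylinders of length $t$ with $\nu(C)>0$. Then $w(P_t)\le c$, and $P_t$ agrees with $\nu$ on cylinders of length at most $t$. A cluster point $P$ of $(P_t)$ therefore satisfies $w(P)\le c$ and $P_\sigma=\nu$. Since $\nu$ vanishes on all members of $\mathcal H$, we have $P\in\Delta(\mathcal H)$. This contradicts the assumption that $\mathcal H$ supports the test.

*(c) implies (a).* Fix $P\in\Delta(\mathcal H)$ and write $\mu=P_\sigma$. Among countable unions of members of $\mathcal H$, choose $U$ to maximize $\mu(K\cap U)$. The maximum is attained because these unions are closed under countable unions. If $\mu(K\setminus U)>0$, then $\mu(\cdot\mid K\setminus U)$ vanishes on every member of $\mathcal H$, contrary to (c). So $\mu(K\setminus U)=0$.

It follows that some finite union $H_P$ of members of $\mathcal H$ satisfies $\mu(K\setminus H_P)<\epsilon$. Since $K^t$ decreases to $K$, there is $t_P$ with $\mu(K^{t_P}\setminus H_P)<\epsilon$. Define the open set
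$$R^P=K^{t_P}\setminus H_P.$$
For every $t$,
$$P(R^P)\le P\big(K^{t_P}\setminus(H_P)^t\big)+P\big((H_P)^t\setminus H_P\big).$$
The first event on the right is a finite union of cylinders, so its probability is at most $\mu(K^{t_P}\setminus H_P)<\epsilon$. The second probability tends to zero, because $P$ is inductive about each of the finitely many laws that make up $H_P$. So the test controls type-I error.

Now take $\omega\in K$, a period $s$, and a strategy with support $\{P_1,\dots,P_n\}$. Let $t=\max\{s,t_{P_1},\dots,t_{P_n}\}$. The cylinder $\omega^t$ is contained in $\omega^s$ and in each $K^{t_{P_i}}$. It contains a cylinder that misses the nowhere dense set $\bigcup_iH_{P_i}$, and on that cylinder every $P_i$ is rejected. So the test is persistent along $K$. ∎

**Proof of Corollary 1.** By Theorem 1, there is a countable set $L$ such that the laws $\{\omega\}$, $\omega\in L$, support the test.

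For (i), write $E_\omega=\omega^{t_\omega}\setminus\{\omega\}$. A measure with $P(E_\omega)=0$ is inductive about $\{\omega\}$. So no measure satisfies both $w(P)\le1-\epsilon-\delta$ and $P(E_\omega)=0$ for all $\omega\in L$. All these conditions are closed. By compactness, they are already inconsistent when $\omega$ ranges over some finite $F\subseteq L$.

Let $E=\Omega\setminus\bigcup_{\omega\in F}E_\omega$. If $E$ is empty, there is nothing to prove. Otherwise, every $P$ with $P(E)=1$ has $w(P)>1-\epsilon-\delta$, and Lemma 1 gives $v(E)>1-\epsilon-\delta$.

For (ii), apply Theorem 3 to the supporting family with $K=\{\omega\}$, where $\omega\notin L$. Condition (c) fails, so (b) fails. ∎

**Proof of Theorem 4.** *(i)* By Theorem 2, a countable family $\mathcal G$ supports the test. Its union is meager. If $\omega$ lies outside this union, Theorem 3 with $K=\{\omega\}$ gives $v_\infty(\omega)\ge1-\epsilon$. Such paths exist by Baire's theorem, so the test is not persistent.

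Call a set *small* if it is covered by countably many acceptance sets. We show that $\Omega$ is small. A lottery that gives positive weight to each of the corresponding announcements then passes with positive probability on every path.

Suppose that $\Omega$ is not small. Let $K$ be the complement of the union of all small cylinders. This union is itself small, so $K$ is closed and nonempty. Moreover, $\omega^t\cap K$ is not small for any $\omega\in K$ and any $t$.

For each $H\in\mathcal G$, the boundary of $H\cap K$ relative to $K$ is nowhere dense in $K$. By Baire's theorem, some $\omega\in K$ lies on none of these boundaries. Thus, for each $H\in\mathcal G$,
$$\text{either }\omega\notin H,\quad\text{or }\omega^t\cap K\subseteq H\text{ for some }t.\tag{2}$$
Consider the closed conditions
$$P(\omega^t\cap K)=1\ \text{ for all }t,\qquad P(A^Q)=0\ \text{ for all }Q\in\Lambda.$$
Any finitely many of them are satisfied by a point mass, because $\omega^t\cap K$ is not small. By compactness, some $P\in\Delta$ satisfies them all.

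The process $P_\sigma$ is the point mass at $\omega$. In the first case of (2), $P(H)=P_\sigma(H)=0$. In the second, $P(H)=P_\sigma(H)=1$. So $P\in\Delta(\mathcal G)$ and $w(P)=0$, a contradiction.

*(ii)* Enumerate the cylinders as $C_1,C_2,\dots$. Partition $\mathbb N$ into blocks $J_1,J_2,\dots$ with $|J_n|=2^n$. For each $n$, choose pairwise disjoint cylinders $C_{n,s}\subseteq C_n$, indexed by the countably many functions $s:J_n\to\mathbb N$.

Let $\Phi$ be the set given by Bartoszyński's theorem. For $\varphi\in\Phi$ and $m\ge2$, define
$$H_{\varphi,m}=\Omega\setminus\bigcup_{n\ge m}C_{n,\varphi|J_n}.$$
This set is closed. It is nowhere dense because every cylinder contains $C_n$ for infinitely many $n$. Let $\mathcal H$ be the family of these laws. It has at most $\mathrm{cov}(\mathcal M)$ members.

Fix a process $\mu$. Call $s:J_n\to\mathbb N$ *heavy* if $\mu(C_{n,s})>2^{-n}$. By disjointness, there are fewer than $2^n$ heavy functions on $J_n$. Assign a different element of $J_n$ to each of them, and choose $g\in\mathbb N^{\mathbb N}$ that agrees with each heavy function at its assigned element, for every $n$.

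There are $\varphi\in\Phi$ and $m\ge2$ such that $\varphi$ differs from $g$ at every point of $\bigcup_{n\ge m}J_n$. For $n\ge m$, the restriction $\varphi|J_n$ is then not heavy. Hence
$$\mu(H_{\varphi,m})\ge1-\sum_{n\ge m}2^{-n}>0.$$

So condition (c) of Theorem 3 holds with $K=\Omega$, and there is a persistent rejection test on $\Delta(\mathcal H)$ that controls type-I error. Its rejection sets are open and dense, so it defeats countable lotteries. By part (i), $\mathcal H$ has exactly $\mathrm{cov}(\mathcal M)$ members. ∎

## References

[1] Al-Najjar, N., L. Pomatto and A. Sandroni (2013): "An Economic Model of Induction," working paper, Northwestern University, April 23.

[2] Al-Najjar, N., L. Pomatto and A. Sandroni (2014): "Claim Validation," *American Economic Review*, 104(11), 3725-3736.

[3] Bartoszyński, T. (1987): "Combinatorial Aspects of Measure and Category," *Fundamenta Mathematicae*, 127, 225-239.

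[4] Bartoszyński, T., and H. Judah (1995): *Set Theory: On the Structure of the Real Line*, A K Peters.

[5] Dekel, E., and Y. Feinberg (2006): "Non-Bayesian Testing of a Stochastic Prediction," *Review of Economic Studies*, 73, 893-906.

[6] Deville, R., G. Godefroy and V. Zizler (1993): *Smoothness and Renormings in Banach Spaces*, Longman.

[7] Fan, K. (1953): "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39(1), 42-47.

[8] Foster, D. P., and R. Vohra (1998): "Asymptotic Calibration," *Biometrika*, 85(2), 379-390.

[9] Fremlin, D. H. (2003): *Measure Theory, Volume 4*, Torres Fremlin.

[10] Goodman, N. (1955): *Fact, Fiction, and Forecast*, Harvard University Press.

[11] Kelly, K. T. (1996): *The Logic of Reliable Inquiry*, Oxford University Press.

[12] Larsson, M., A. Ramdas and J. Ruf (2026): "A Complete Characterization of Testable Hypotheses," arXiv:2601.05217.

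[13] Olszewski, W., and A. Sandroni (2009): "A Nonmanipulable Test," *Annals of Statistics*, 37(2), 1013-1039.

[14] Olszewski, W., and A. Sandroni (2011): "Falsifiability," *American Economic Review*, 101, 788-818.

[15] Pomatto, L. (2021): "Testable Forecasts," *Theoretical Economics*, 16(1), 129-160.

[16] Pomatto, L., N. Al-Najjar and A. Sandroni (2014): "Merging and Testing Opinions," *Annals of Statistics*, 42(3), 1003-1028.

[17] Popper, K. (1968): *The Logic of Scientific Discovery*, Hutchinson.

[18] Preiss, D. (1973): "Metric Spaces in Which Prohorov's Theorem Is Not Valid," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 27, 109-116.

[19] Sandroni, A. (2003): "The Reproducible Properties of Correct Forecasts," *International Journal of Game Theory*, 32(1), 151-159.
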